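\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\Hit}{\mathrm{Hit}}
\begin{document}

\title{Sharp limits to estimation with prescribed accuracy for ergodic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takahashi proved that for any countable class of stopping-time estimators there is a zero-entropy binary ergodic process on which each estimator almost surely misses its prescribed accuracy at least once.
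We show that the process can be chosen so that all but finitely many answers are wrong, even if only the probabilities of \(1\) and \(11\) are requested. It can also be chosen isomorphic to any given aperiodic ergodic system of entropy less than one bit.
We then determine the accuracies for which this happens.
Suppose that \(d\) independent word probabilities are requested and that the \(k\)-th answer should have error less than \(\epsilon_k\).
Estimators that must give every answer can be defeated in this sense if and only if \(\sum\epsilon_k^d<\infty\), which is also the threshold for guessing without data.
For estimators that may leave answers undefined, the condition is \(\sum\epsilon_k<\infty\) if \(d=1\) and \(\sum\epsilon_k^2<\infty\) if \(d\geq3\). For \(d=2\) a logarithmic gap remains.
\end{abstract}

\section{Introduction}\label{sec-intro}
Let \(P\) be the distribution of a stationary ergodic process with values in \(\{0,1\}\).
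We write \(S\) for the finite binary strings, \(\Omega\) for the infinite binary sequences, \(|x|\) for the length of \(x\in S\), and \(\omega_1^n\) for the first \(n\) symbols of \(\omega\in\Omega\).
The probability that \(\omega\) begins with \(x\) is \(P(x)\), and \(\Nb:=\{1,2,\ldots\}\).
The frequency of \(x\) in the sample converges to \(P(x)\), but it may do so arbitrarily slowly \cite{shields}. It is therefore not clear when an observer who needs a given accuracy can stop.

Following Takahashi \cite{takahashi}, an \emph{estimator} is a partial function \(f:S\times\Nb\times S\to\Qb\) such that, whenever \(f(x,k,y)\) is defined, \(f(x,k,z)=f(x,k,y)\) for all extensions \(z\) of \(y\).
We write \(f(x,k,\omega)\) for this common value if it is defined on some prefix of \(\omega\).
It is the \(k\)-th answer of \(f\) about \(P(x)\).
The main theorem of \cite{takahashi} states that for every countable set \(F\) of estimators there is a zero-entropy ergodic \(P\) such that, for all \(f\in F\),
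\begin{equation}\label{old}
P\bigl(\omega\mid \forall x,k\ \ f(x,k,\omega)\text{ is defined and }|P(x)-f(x,k,\omega)|<1/k\bigr)=0 .
\end{equation}

This guarantees one failure along the sample, at a word that depends on the estimator and on the sample, for a specially built transformation.
It does not exclude that \(P(1)\) is always estimated correctly, or that almost all answers are correct.
We ask whether an estimator can achieve the much weaker goal of being correct \emph{infinitely often} about a \emph{fixed finite} set of words.

A \emph{word set} is a finite nonempty set \(W\) of nonempty strings.
Put \(P_W:=(P(x))_{x\in W}\), and let \(d(W)\) be the dimension of the affine hull of \(\{Q_W\mid Q\text{ stationary}\}\).
A single word has dimension \(1\).
The periodic processes with periods \(0\), \(1\), \(01\) and \(011\) show that \(d(\{1,11\})=2\) and \(d(\{1,11,111\})=3\).
An \emph{accuracy sequence} is a sequence \(\epsilon=(\epsilon_k)\) in \((0,1]\), not necessarily monotone.
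Given \(f\), \(W\), \(\epsilon\) and \(P\), let
\begin{align*}
\Def&:=\{\omega\mid f(x,k,\omega)\text{ is defined for all }x\in W\text{ and }k\in\Nb\},\\
\Hit&:=\{\omega\mid\text{for infinitely many }k,\ \forall x\in W\ f(x,k,\omega)\text{ is defined and }|P(x)-f(x,k,\omega)|<\epsilon_k\}.
\end{align*}
For \(0<r\leq1\) let
\[
\psi_1(r):=r,\qquad \psi_2(r):=r^2\bigl(1+\ln(1/r)\bigr),\qquad \psi_d(r):=r^2\quad(d\geq3).
\]
A \emph{system} \((X,\mu,T)\) is an invertible ergodic measure-preserving transformation of a nonatomic standard probability space.
Entropy is measured in bits. We call \(P\) isomorphic to a system if the two-sided shift defined by \(P\) is.

\begin{theorem}\label{th-1}
Let \(F\) be a countable set of estimators, \(\mathcal E\) a countable set of accuracy sequences, and \((X,\mu,T)\) a system of entropy less than \(1\).
There is a binary ergodic process \(P\) isomorphic to \((X,\mu,T)\) such that, for all \(f\in F\), \(\epsilon\in\mathcal E\) and word sets \(W\), with \(d=d(W)\),
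\begin{itemize}
\item[(a)] if \(\sum_k\epsilon_k^d<\infty\), then \(P(\Def\cap\Hit)=0\);
\item[(b)] if \(\sum_k\psi_d(\epsilon_k)<\infty\), then \(P(\Hit)=0\).
\end{itemize}
\end{theorem}

Take an irrational rotation as the system. Apply (b) to \(f\) with \(\epsilon_k=1/k\), and to \((x,k,y)\mapsto f(x,k^2,y)\) with \(\epsilon_k=1/k^2\).
This gives two statements, each of which implies (\ref{old}).

\begin{corollary}\label{cor-1}
For every countable \(F\), for example the set of partial computable estimators, there is a zero-entropy ergodic \(P\) such that the following hold almost surely for every \(f\in F\).
\begin{itemize}
\item[(i)] There are only finitely many \(k\) for which \(f(1,k,\omega)\) and \(f(11,k,\omega)\) are both defined and both have error less than \(1/k\).
\item[(ii)] For every nonempty \(x\), there are only finitely many squares \(k\) for which \(f(x,k,\omega)\) is defined and has error less than \(1/k\).
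\end{itemize}
\end{corollary}

Other choices of the system give examples that are mixing, or Bernoulli of any entropy in \((0,1)\).
The only binary ergodic processes whose isomorphism classes are not covered are the periodic ones and the fair coin. These are computable, so a computable estimator can output their probabilities without reading the sample.

The next theorem is a converse.

\begin{theorem}\label{th-2}
Let \(\epsilon\) be an accuracy sequence.
\begin{itemize}
\item[(a)] If \(W\) is a word set and \(\sum_k\epsilon_k^{d(W)}=\infty\), there is an everywhere defined estimator, not depending on the sample, such that \(\Hit=\Omega\) for every stationary \(P\).
\item[(b)] If \(\sum_k\epsilon_k^2=\infty\), there is one estimator such that \(P(\Hit)=1\) for every ergodic \(P\) and every word set \(W\). It is partial computable if \(\epsilon\) is a computable sequence of rationals.
\end{itemize}
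\end{theorem}

Thus the condition of Theorem~\ref{th-1}(a) is necessary and sufficient for every \(W\): if all answers must be given, the sample does not improve on the threshold for blind guessing.
The condition of Theorem~\ref{th-1}(b) is necessary and sufficient whenever \(d(W)\neq2\).
For \(d(W)=2\) we do not know what happens to \(P(\Hit)\) when \(\sum\epsilon_k^2<\infty=\sum\psi_2(\epsilon_k)\).
Theorem~\ref{th-2}(a) also shows that one word would not suffice in Corollary~\ref{cor-1}(i).

The exponent \(2\) can be expressed in terms of description length.
Let \(K^\omega\) be prefix Kolmogorov complexity with oracle \(\omega\) \cite{dh}, and put
\[
K_n(P_W\mid\omega):=K^\omega\bigl(n,(\lfloor2^nP(x)\rfloor)_{x\in W}\bigr).
\]
This is the number of bits of advice needed to compute \(n\) digits of \(P_W\) from the whole sample.

\begin{theorem}\label{th-3}
For every ergodic \(P\) and every word set \(W\),
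\[
\limsup_n K_n(P_W\mid\omega)/n\leq\min\{d(W),2\}\quad P\text{-a.s.}
\]
The process in Theorem~\ref{th-1} can be chosen so that, for every \(W\), the limit exists and equals \(\min\{d(W),2\}\) almost surely.
\end{theorem}

\begin{remark}
Apart from (\ref{old}), the closest result we know is due to B.~Weiss and is reported in \cite[Remark 3]{takahashi2}.
It concerns countably many estimators of \(P(1)\), each assumed to be consistent in probability for all ergodic processes. It gives a process on which, along suitable sample sizes, the probability of accuracy \(1/k\) decreases as fast as one wishes.
By Theorem~\ref{th-2}(a) no such statement holds for arbitrary estimators. Theorem~\ref{th-1} makes no assumption on the estimators.
V'yugin \cite{vyugin} showed that the rate in the ergodic theorem can be incomputable, but a slow rate alone does not prevent estimation \cite[Theorem 2]{takahashi}.
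The negative results on forecasting of Bailey and Ryabko (see \cite{gmy}) and of Morvai and Weiss \cite{mw} concern conditional probabilities, and they produce errors infinitely often rather than from some point on.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th-1} differs from the diagonal cutting and stacking of \cite{takahashi}.
We perturb a random parameter by Gaussian noise that varies very slowly along orbits, and we diagonalize only over the total variance of the noise.
That variance is the leftmost point of an intersection of closed sets. This device is borrowed from the standard construction of a lower semicomputable Martin-L\"of random real \cite{dh}.
Theorem~\ref{th-2}(b) rests on a jump inequality with unequal jump sizes (Lemma~\ref{lem-jump}).
The case of equal sizes, which suffices for the upper bound in Theorem~\ref{th-3}, follows from the work of Jones, Kaufman, Rosenblatt and Wierdl \cite{jkrw}. The method of comparing ergodic averages with a dyadic martingale comes from their paper and from Bourgain \cite{bourgain}.
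\end{remark}

\section{Towers and Coding}\label{sec-tower}
Fix a system \((X,\mu,T)\) of entropy \(h(T)<1\). Invariant null sets are discarded without mention.
We use three classical results.
\begin{itemize}
\item Rokhlin's lemma \cite{petersen}: for all \(\ell\in\Nb\) and \(\eta>0\) there is a set \(B\) such that \(B,TB,\ldots,T^{\ell-1}B\) are disjoint and their union has measure greater than \(1-\eta\).
\item Abramov's formula \cite{petersen}: the transformation induced on a set \(X_0\) of positive measure, which is again a system, has entropy \(h(T)/\mu(X_0)\).
\item Krieger's theorem \cite[Theorem 28.1]{dgs}, \cite[Theorem 3]{qs}: a system whose entropy is less than the topological entropy of a mixing shift of finite type is isomorphic to an invariant measure on that shift.
\end{itemize}

\subsection{A family of generators}
Let \(\Sigma\) be the mixing shift of finite type that forbids \(1^m\).
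Its entropy tends to \(1\) as \(m\to\infty\), so we can fix \(m\geq2\) and \(0<\eta<1\) for which it exceeds \(h(T)/(1-\eta)\).
Let \(u_1,u_2,\ldots\) be a sequence in which every string occurs infinitely often and \(|u_j|\leq j\).
Put \(\ell_0:=1\) and
\[
w_j^1:=0\,1^{m+j}\,0^{\ell_{j-1}}\,u_j\,0^{\ell_{j-1}},\qquad
w_j^0:=0\,1^{m+j}\,0^{\ell_{j-1}}\,0^{|u_j|}\,0^{\ell_{j-1}},\qquad \ell_j:=|w_j^1| .
\]
The \(\ell_j\) increase, and \(\ell_{j-1}\geq j\).

By Rokhlin's lemma and nonatomicity, there are bases \(B'_j\) of towers of height \(\ell_j\) whose measures are positive and satisfy \(\sum_j\ell_j\mu(B'_j)<\eta\) and \(\sum_{l>j}2\ell_l\mu(B'_l)<\mu(B'_j)\).
Let
\[
B_j:=B'_j\setminus\bigcup_{l>j}\bigcup_{|i|<\ell_l}T^iB'_l .
\]
Then \(\mu(B_j)>0\), and the levels \(T^iB_j\) (\(j\in\Nb\), \(0\leq i<\ell_j\)) are pairwise disjoint.
The complement \(X_0\) of their union has measure greater than \(1-\eta\).
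By Abramov's formula and Krieger's theorem there is a map \(\chi_0:X_0\to\{0,1\}\) whose two-sided names under the induced transformation lie in \(\Sigma\) and separate points.

Let \(\Tb:=\Rb/\Zb\) and \(\Theta:=\Tb^{\Nb}\).
For a measurable \(V:X\to\Theta\), extend \(\chi_0\) to \(\chi_V:X\to\{0,1\}\) by requiring, for \(\xi\in B_j\),
\[
\chi_V(\xi)\chi_V(T\xi)\cdots\chi_V(T^{\ell_j-1}\xi)=
\begin{cases}w_j^1&\text{if }V(\xi)_j\in[0,1/2),\\ w_j^0&\text{otherwise.}\end{cases}
\]
Put \(\phi_V(\xi):=(\chi_V(T^i\xi))_{i\geq1}\in\Omega\).
The time interval occupied by one passage of an orbit through the \(j\)-th tower is called a \emph{\(j\)-slot}. The point of the orbit in \(B_j\) at which the passage starts is its \emph{base point}.

\begin{lemma}\label{lem-gen}
For every \(V\), the distribution of \(\phi_V\) is isomorphic to \((X,\mu,T)\).
\end{lemma}
\begin{proof}
We recover \(\xi\) from \((\chi_V(T^i\xi))_{i\in\Zb}\).
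Say that an occurrence of \(01^{m+i}0\), \(i\geq1\), starting at time \(p\) \emph{claims} the interval \([p,p+\ell_i)\).
Every slot is claimed by the occurrence at its beginning.
Slots begin and end with \(0\), and the symbols between consecutive slots form a word of \(\Sigma\).
Hence any other occurrence has its run of ones inside the part \(u_j\) of some \(j\)-slot.
Then \(i<j\), so \(\ell_i\leq\ell_{j-1}\), and the claimed interval lies inside that slot.
The slots are therefore exactly the maximal claimed intervals.
Knowing them, we find the least \(i\geq0\) with \(T^i\xi\in X_0\), and by deleting them we obtain the \(\chi_0\)-name of \(T^i\xi\). These determine \(\xi\).
\end{proof}

We next record the effect of a slot on word counts.
Let \(W\) be a word set and \(L\) the largest length of its words.
For \(u\in S\), let \(\Delta(u)\in\Zb^W\) be the vector of occurrence counts in \(0^Lu0^L\) minus the vector of counts in \(0^{2L+|u|}\).
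If \(j\geq L\), changing one \(j\)-slot from \(w_j^0\) to \(w_j^1\) changes the counts by \(\Delta(u_j)\), whatever is written elsewhere.

Let \(Q^0\) be the all-zero process.
For stationary \(Q\), the \(Q\)-expectation of \(\Delta(\omega_1^n)/n\) tends to \(Q_W-Q^0_W\).
Conversely, \(\Delta(u)=(|u|+L)(Q_W-Q^0_W)\) for the periodic process \(Q\) that repeats \(u0^L\). Thus
\begin{equation}\label{span}
\text{the affine hull of }\{Q_W\mid Q\text{ stationary}\}\text{ is }Q^0_W+\operatorname{span}\{\Delta(u)\mid u\in S\}.
\end{equation}
Call \(W\) \emph{free} if \(d(W)=|W|\). Nonempty subsets of free sets are free.
Every \(W\) has a free subset \(W'\) with \(d(W)\) elements, and by (\ref{span}), \(Q_W\) is a fixed affine function of \(Q_{W'}\) with rational coefficients.

\subsection{Slowly varying bits}
Let \(\alpha\) be the countable partition of \(X\) into the tower levels and the two level sets of \(\chi_0\).

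\begin{lemma}\label{lem-bits}
There are measurable \(\beta_1,\beta_2,\ldots:X\to\{0,1\}\) with the following property.
Let \(\A_a\) be the \(\sigma\)-field generated by \(T^{-i}\alpha\) and \(\beta_b\circ T^i\) for \(|i|\leq a\) and \(b<a\).
Then \(\beta_a\) is a fair bit independent of \(\A_a\), and \(\mu(\beta_a\circ T\neq\beta_a)\leq2^{-a}\).
\end{lemma}
\begin{proof}
Suppose that \(\beta_b\) is defined for \(b<a\). Then \(\A_a\) is generated by a countable partition.
Take a Rokhlin tower of height \(2^{a+1}\) whose complement has measure less than \(2^{-a-1}\).
Divide its base into countably many pieces according to the sequence of atoms of \(\A_a\) visited on the way up.
Cut each piece into two parts of equal measure, and put \(\beta_a=0\) on the column over one part and \(\beta_a=1\) on the column over the other.
Outside the tower, let \(\beta_a\) take each value on half of what is left of each atom.
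Every atom is bisected, and \(\beta_a\circ T=\beta_a\) on all levels of the tower but the top one.
\end{proof}

The fields \(\A_a\) increase, and \(\beta_a\) is \(\A_{a+1}\)-measurable. Hence
\begin{equation}\label{indep}
(\beta_b)_{b\geq a}\text{ is a sequence of independent fair bits that is independent of }\A_a .
\end{equation}
By the Borel--Cantelli lemma, for almost every \(\xi\) and every \(i\in\Zb\),
\begin{equation}\label{slow}
\beta_b(T^i\xi)=\beta_b(\xi)\quad\text{for all sufficiently large }b.
\end{equation}

\section{Proof of Theorem~\ref{th-1}}
We first reduce the theorem to a statement about regions of arbitrary shape.
A \emph{rule} consists of a free word set \(W\), with \(d=|W|\), and a map \(G\) that assigns to each nonempty \(y\in S\) a finite, possibly empty, list \(G(y)\) of pairs \((\Gamma,r)\).
Here \(0<r\leq1\), and \(\Gamma\subseteq\Rb^W\) is a Borel set of volume at most \((2r)^d\).
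The regions in \(G(\omega_1^n)\) are said to be \emph{issued} along \(\omega\) at time \(n\).
The rule is \emph{bounded} if
\[
\sup_\omega\sum_n\sum_{(\Gamma,r)\in G(\omega_1^n)}\psi_d(r)<\infty .
\]
A process \(P\) \emph{defeats} the rule if, for \(P\)-almost every \(\omega\), only finitely many of the regions issued along \(\omega\), counted with multiplicity, contain \(P_W\).

In Theorem~\ref{th-1} we may assume that \(W\) is free, since passing to a free subset of the same dimension only enlarges \(\Def\) and \(\Hit\).
Let \(\Gamma_k\) be the open cube with center \((f(x,k,\omega))_{x\in W}\) and side \(2\epsilon_k\), when this center is defined.

For (b), issue \((\Gamma_k,\epsilon_k)\) at the first time \(n\geq k\) at which its center is defined on \(\omega_1^n\).
This rule is bounded, and \(P(\Hit)=0\) if \(P\) defeats it.

For (a), choose \(k_1<k_2<\cdots\) with \(\sum_{k>k_i}\epsilon_k^d\leq2^{-id}\).
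Issue the single pair
\[
\Bigl(\bigcup_{k_i<k\leq k_{i+1}}\Gamma_k,\ 2^{-i}\Bigr)
\]
at the first time \(n\geq i\) at which all these cubes are defined on \(\omega_1^n\).
This too is a bounded rule.
On \(\Def\cap\Hit\) all its regions are issued and infinitely many of them contain \(P_W\). So \(P(\Def\cap\Hit)=0\) if \(P\) defeats it.

There are countably many triples \((f,\epsilon,W)\). It therefore suffices to prove the following lemma.

\begin{lemma}\label{lem-main}
For any bounded rules \((W_e,G_e)\), \(e\in\Nb\), there is a binary process isomorphic to \((X,\mu,T)\) that defeats all of them.
\end{lemma}
\begin{proof}
\emph{Step 1: Normalization.}
Put \(d_e:=|W_e|\).
We may assume that \(G_e(y)\) is empty for \(|y|<e\), since this removes finitely many regions from each rule.
The total number \(N_n\) of entries in the lists \(G_e(y)\), \(e\in\Nb\), \(|y|=n\), is then finite. Put \(\eta_n:=2^{-n}/(1+N_n)\).
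Choose weights \(\lambda_e>0\) so small that
\begin{equation}\label{cost}
c(y):=\sum_e\lambda_e\sum_{(\Gamma,r)\in G_e(y)}\psi_{d_e}(r)
\quad\text{satisfies}\quad \sum_nc(\omega_1^n)\leq1\ \text{ for all }\omega .
\end{equation}
Define the continuous function
\[
\kappa_{d,r}(v):=\min\{1,r^d|v|^{-d/2}\},\qquad\kappa_{d,r}(0):=1 .
\]
Its integral over \([0,1]\) is at most \(2r\) if \(d=1\), equals \(r^2(1+2\ln(1/r))\) if \(d=2\), and is at most \(3r^2\) if \(d\geq3\). Hence
\begin{equation}\label{green}
\int_{-1}^1\kappa_{d,r}(v)\,dv\leq6\psi_d(r).
\end{equation}

From now on \(\theta\in\Theta\) has the Haar distribution, \(\xi\in X\) has distribution \(\mu\), the two are independent, and \(\E\) is the expectation over \((\theta,\xi)\).
Vectors in \(\Rb^\Nb\) are added to \(\theta\) modulo \(1\).

\emph{Step 2: Construction.}
Fix disjoint infinite sets \(I_1,I_2,\ldots\subseteq\Nb\).
We define numbers \(t_n\), maps \(Z_n:X\to\Rb^\Nb\), continuous functions \(\Phi_n\) on \([1,2]\), and integers \(a_n\).

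Stage \(0\): Let \(t_0:=0\), \(Z_0:=0\), \(\Phi_0:=0\) and \(a_0:=1\).

Stage \(n\): Let
\begin{equation}\label{tn}
t_n:=\min\{t\in[1,2]\mid\Phi_{n-1}(t)\leq12\}.
\end{equation}
Step 3 shows that this set is nonempty. The functions \(\Phi_n\) will increase with \(n\), so \(t_n\geq t_{n-1}\).
Let \(Y_n:X\to\Rb^\Nb\) be a measurable function of the bits \(\beta_b\) with \(b\in I_n\) and \(b\geq a_{n-1}\), whose coordinates are independent standard normal variables. Put
\[
Z_n:=Z_{n-1}+\sqrt{t_n-t_{n-1}}\;Y_n,\qquad y_n(\theta,\xi):=\phi_{\theta+Z_n}(\xi)_1^n,
\]
\begin{equation}\label{Phi}
\Phi_n(t):=\Phi_{n-1}(t)+\E\sum_e\lambda_e\sum_{(\Gamma,r)\in G_e(y_n)}\kappa_{d_e,r}(t-t_n).
\end{equation}
Finally, choose \(a_n>a_{n-1}\) so large that the following two conditions hold.
\begin{itemize}
\item[(A)] Let \(H_n\) be the set of \(\xi\) such that \(\beta_b(\xi')=\beta_b(\xi)\) whenever \(b\geq a_n\) and \(\xi'\) is the base point of a slot of the orbit of \(\xi\) that meets \(\{1,\ldots,n\}\). Then \(\mu(H_n)\geq1-\eta_n\).
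\item[(B)] There is a \(\{0,1\}^n\)-valued function \(\tilde y_n(\theta,\xi)\), measurable for \(\mathrm{Borel}(\Theta)\otimes\A_{a_n}\), that differs from \(y_n\) with probability at most \(\eta_n\).
\end{itemize}
Condition (A) holds for large \(a_n\) by (\ref{slow}), since each \(\xi\) has at most \(n\) such base points.
Condition (B) holds for large \(a_n\) because \(y_n\) is measurable for the \(\sigma\)-field generated by the increasing sequence \(\mathrm{Borel}(\Theta)\otimes\A_a\).

\emph{Step 3: The construction can be continued.}
Let \(R:X\to\Rb^\Nb\) be any measurable function of the bits \(\beta_b\), \(b\geq a_n\).
The string \(\phi_V(\xi)_1^n\) depends on \(V\) only through its values at the base points in (A). Therefore
\begin{equation}\label{shift}
\phi_{\theta+Z_n+R}(\xi)_1^n=y_n(\theta+R(\xi),\xi)\qquad(\theta\in\Theta,\ \xi\in H_n).
\end{equation}
Moreover, by invariance of Haar measure,
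\begin{equation}\label{haar}
(\theta+R(\xi),\xi)\text{ has the same distribution as }(\theta,\xi).
\end{equation}
Suppose that stages \(1,\ldots,N\) have been completed.
For \(n\leq N\) apply (\ref{shift}) and (\ref{haar}) with \(R=Z_N-Z_n\). Since \(0\leq c\leq1\),
\[
\E\,c(y_n)\leq\E\,c\bigl(\phi_{\theta+Z_N}(\xi)_1^n\bigr)+\eta_n .
\]
By (\ref{cost}), \(\sum_{n\leq N}\E\,c(y_n)\leq2\).
Then (\ref{green}) and (\ref{Phi}) give \(\int_1^2\Phi_N(t)\,dt\leq12\).
As \(\Phi_N\) is continuous, the minimum that defines \(t_{N+1}\) exists.

\emph{Step 4: The limit.}
Let \(\tau:=\lim_nt_n\in[1,2]\).
For \(l>n\) we have \(\Phi_n(t_l)\leq\Phi_{l-1}(t_l)\leq12\). By continuity,
\begin{equation}\label{bound}
\Phi_n(\tau)\leq12\quad\text{for all }n.
\end{equation}
The \(Y_n\) are independent, because they use disjoint sets of bits.
Hence \(Z:=\lim_nZ_n\) exists coordinatewise almost everywhere, and its coordinates are independent centered normal variables of variance \(\tau\). By (\ref{indep}), \(Z\) is independent of \(\alpha\).
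For \(n\geq1\), the remainder \(R_n:=Z-Z_n\) is a function of the bits \(\beta_b\), \(b\geq a_n\), and so is independent of \(\A_{a_n}\).
Its coordinates are independent centered normal variables of variance \(\tau-t_n\in[0,1]\).

For each \(\theta\), let \(P^\theta\) be the distribution of \(\phi_{\theta+Z}\) under \(\mu\).
It depends measurably on \(\theta\), and it is isomorphic to \((X,\mu,T)\) by Lemma~\ref{lem-gen}.
It remains to show that each rule is defeated by \(P^\theta\) for almost every \(\theta\).
Fix \(e\), and write \(W,G,d\) for \(W_e,G_e,d_e\).

\emph{Step 5: One region.}
Let \(L\) be the largest length in \(W\).
By (\ref{span}) there is a set \(J\) of \(d\) indices \(j\geq L\) such that the vectors \(\Delta(u_j)\), \(j\in J\), form a basis of \(\Rb^W\).
For \(s\in\Tb\), let \(q(s)\) be the probability that \(s\) plus a centered normal variable of variance \(\tau\) lies in \([0,1/2)\) modulo \(1\).
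Since \(Z\) is independent of \(B_j\), the \(j\)-slots that carry \(w_j^1\) begin with frequency \(\mu(B_j)q(\theta_j)\).
Compare \(\phi_{\theta+Z}(\xi)\) with the sequence obtained from it by writing \(w_j^0\) in every \(j\)-slot with \(j\in J\). The latter does not depend on \(\theta_J\).
The ergodic theorem gives
\begin{equation}\label{affine}
P^\theta_W=p(\theta_{\Nb\setminus J})+\sum_{j\in J}\mu(B_j)\,q(\theta_j)\,\Delta(u_j),
\end{equation}
where \(p(\theta_{\Nb\setminus J})\) is the frequency vector of the modified sequence.

The Fourier coefficients of \(q\) are those of the indicator of \([0,1/2)\) multiplied by \(\exp(-2\pi^2\tau k^2)\).
So \(q\) is real analytic and nonconstant, and \(q'\) has finitely many zeros.
Let \(U\subseteq\Tb^J\) be a product of closed arcs on which \(q'\) does not vanish.
Countably many such \(U\) cover almost all of \(\Tb^J\).

For fixed \(\theta_{\Nb\setminus J}\), formula (\ref{affine}) shows that \(\theta_J\mapsto P_W^\theta\) is injective on \(U\). Its Jacobian does not depend on \(\theta_{\Nb\setminus J}\) and is bounded away from zero on \(U\).
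Hence, for a pair \((\Gamma,r)\), the set of \(\theta_J\in U\) with \(P^\theta_W\in\Gamma\) has measure at most a constant times \(r^d\).
A normal variable of variance \(v\in(0,1]\), reduced modulo \(1\), has density at most \(1+(2\pi v)^{-1/2}\leq2v^{-1/2}\).
Conditioning on the coordinates of \(R_n\) outside \(J\), we obtain, for every \(\theta\), every \(n\geq1\) and every pair \((\Gamma,r)\),
\begin{equation}\label{small}
\mu\bigl(\xi\mid(\theta-R_n(\xi))_J\in U,\ P_W^{\theta-R_n(\xi)}\in\Gamma\bigr)\leq C\,\kappa_{d,r}(\tau-t_n).
\end{equation}
Here \(C\geq1\) does not depend on \(\theta\), \(n\), \(\Gamma\) or \(r\). If \(t_n=\tau\), the inequality is trivial.

\emph{Step 6: Summation.}
Let \(g(\theta,y)\) be the number of entries \((\Gamma,r)\) of \(G(y)\) with \(P_W^\theta\in\Gamma\) if \(\theta_J\in U\), and let it be \(0\) otherwise.
For \(|y|=n\) it is at most \(N_n\), and \(N_n\eta_n\leq2^{-n}\). We have
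\begin{align*}
\E\,g\bigl(\theta,\phi_{\theta+Z}(\xi)_1^n\bigr)
&\leq\E\,g\bigl(\theta-R_n(\xi),y_n(\theta,\xi)\bigr)+2^{-n}\\
&\leq\E\,g\bigl(\theta-R_n(\xi),\tilde y_n(\theta,\xi)\bigr)+2\cdot2^{-n}\\
&\leq C\,\E\sum_{(\Gamma,r)\in G(\tilde y_n)}\kappa_{d,r}(\tau-t_n)+2\cdot2^{-n}\\
&\leq C\,\E\sum_{(\Gamma,r)\in G(y_n)}\kappa_{d,r}(\tau-t_n)+(C+2)2^{-n}.
\end{align*}
The first line follows from (A), (\ref{shift}) and (\ref{haar}) with \(R=R_n\).
The second and fourth lines follow from (B).
The third follows from (\ref{small}), because \(R_n\) is independent of the pair \((\theta,\tilde y_n)\).
Summing over \(n\) and using (\ref{Phi}) and (\ref{bound}), we get
\[
\E\sum_ng\bigl(\theta,\phi_{\theta+Z}(\xi)_1^n\bigr)\leq12C/\lambda_e+C+2<\infty .
\]
By Fubini's theorem, \(P^\theta\) defeats the \(e\)-th rule for almost every \(\theta\) with \(\theta_J\in U\).
Countably many pairs \((e,U)\) suffice, so almost every \(P^\theta\) defeats all the rules.
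\end{proof}

\section{Proof of Theorem~\ref{th-2}}
\subsection{Guessing without data}
Let \(d=d(W)\), and let \(W'\subseteq W\) be free with \(d\) elements.
Write \(Q_W=\Lambda(Q_{W'})\) for stationary \(Q\), where \(\Lambda\) is affine. Let \(M\geq1\) be a Lipschitz constant of \(\Lambda\) for the maximum norms.
Let \(s_k\) be the largest power of \(2\) not exceeding \(\epsilon_k/(2M)\).
Since \(\sum_ks_k^d=\infty\), we can cut \(\Nb\) into finite blocks on each of which \(\sum s_k^d\geq1\).

Within a block, take the indices in order of decreasing \(s_k\), and assign to \(k\) a closed dyadic subcube of \([0,1]^{W'}\) of side \(s_k\) whose interior is still uncovered.
Up to boundaries, the uncovered part is always a union of dyadic cubes of the current size. So this can be done until the unit cube is covered, which happens by the end of the block.
Any remaining indices receive arbitrary cubes.

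Let \((f(x,k,y))_{x\in W}\) be a rational vector within \(\epsilon_k/2\) of the image under \(\Lambda\) of the center of the \(k\)-th cube, and let \(f(x,k,y):=0\) for \(x\notin W\).
For any stationary \(P\), each block contains a \(k\) whose cube contains \(P_{W'}\). For that \(k\) the error is at most \(Ms_k/2+\epsilon_k/2<\epsilon_k\).
This proves (a). \qed

\subsection{Guessing after each refutation}\label{sub-refute}
For \(L\in\Nb\) and \(j\geq0\), let \(A_j(\omega)\) be the vector, indexed by the words \(x\) with \(1\leq|x|\leq L\), of the proportions of the positions \(1,\ldots,2^j\) at which \(x\) starts.
It is rational and is determined by the first \(2^j+L-1\) symbols.
Let \(\|\cdot\|\) be the Euclidean norm.
Given positive \(\delta_1,\delta_2,\ldots\), define
\begin{equation}\label{refute}
j_0:=0,\qquad j_i:=\min\{j>j_{i-1}\mid\|A_j-A_{j_{i-1}}\|\geq\delta_i\},
\end{equation}
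as long as the minimum exists.
Let \(P\) be ergodic. By the ergodic theorem, almost surely,
\begin{equation}\label{last}
\text{if }j_{i-1}\text{ exists and }j_i\text{ does not, then }\|A_{j_{i-1}}-(P(x))_{1\leq|x|\leq L}\|\leq\delta_i .
\end{equation}
Lemma~\ref{lem-jump} below, applied to the two-sided shift and the vector of indicators of these words, gives
\begin{equation}\label{few}
P(j_\nu\text{ exists})\leq C_0L\Big/\sum_{i=1}^\nu\delta_i^2 .
\end{equation}

Now suppose that \(\sum\epsilon_k^2=\infty\).
Cut \(\Nb\) into consecutive finite blocks on each of which \(\sum\epsilon_k^2\geq1\), and allot infinitely many blocks to each \(L\in\Nb\).
Let \(k_1<k_2<\cdots\) be the indices allotted to \(L\), and use (\ref{refute}) with \(\delta_i:=\epsilon_{k_i}/2\).
As soon as the sample is long enough to find \(j_{i-1}\) and \(A_{j_{i-1}}\), define \(f(x,k_i,\cdot)\) to be the \(x\)-coordinate of \(A_{j_{i-1}}\) if \(1\leq|x|\leq L\), and \(0\) otherwise.
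This is an estimator, and it is partial computable when \(\epsilon\) is a computable sequence of rationals.

By (\ref{few}), almost surely only finitely many \(j_i\) exist.
By (\ref{last}), some index \(k\) allotted to \(L\) then has error at most \(\epsilon_k/2\) on all nonempty words of length at most \(L\).
This holds for every \(L\), and different \(L\) have different indices. This proves (b). \qed

\begin{lemma}\label{lem-jump}
There is an absolute constant \(C_0\) with the following property.
Let \(T\) be an invertible measure-preserving transformation of a probability space \((X,\mu)\), let \(g\) be a square integrable function with values in a Euclidean space, and put \(A_j:=2^{-j}\sum_{0\leq i<2^j}g\circ T^i\).
For all \(\delta_1,\ldots,\delta_\nu>0\),
\[
\mu\bigl(\exists\,0\leq j_0<\cdots<j_\nu\ \ \forall k\in\{1,\ldots,\nu\}\ \ \|A_{j_k}-A_{j_{k-1}}\|\geq\delta_k\bigr)
\leq\frac{C_0\|g\|_2^2}{\delta_1^2+\cdots+\delta_\nu^2}.
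\]
\end{lemma}
\begin{proof}
Let \(\xi\) have distribution \(\mu\), and let \(b_0,b_1,\ldots\) be independent fair bits that are independent of \(\xi\). In this proof \(\E\) is the expectation over both.
Put \(\xi_0:=\xi\) and \(\xi_{j+1}:=T^{-b_j2^j}\xi_j\).
Each \(\xi_j\) has distribution \(\mu\) and is independent of the sequence of bits.
The fields \(\F_j:=\sigma(\xi_j,b_j,b_{j+1},\ldots)\) decrease, and \(b_j\) is independent of \(\F_{j+1}\).
Hence \(M_j:=A_j(\xi_j)\) satisfies
\[
\E(M_j\mid\F_{j+1})=\tfrac12\bigl(A_j(\xi_{j+1})+A_j(T^{2^j}\xi_{j+1})\bigr)=M_{j+1},
\]
so it is a reversed martingale. The variable
\[
D_j:=\max_{0\leq i<2^j}\|A_j(T^i\xi_j)-A_j(\xi_j)\|
\]
is \(\F_j\)-measurable, and \(\|A_j(\xi)-M_j\|\leq D_j\). We claim that
\begin{equation}\label{square}
\E\sum_jD_j^2\leq C_1\|g\|_2^2
\end{equation}
for an absolute constant \(C_1\).
Adding the binary digits of \(i\) one at a time, starting from the highest, we see that \(D_j\leq\sum_{l=1}^jD_{j,l}\), where
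\[
D_{j,l}^2:=\sum_{p=0}^{2^l-1}\|A_j(T^{(p+1)2^{j-l}}\xi_j)-A_j(T^{p2^{j-l}}\xi_j)\|^2 .
\]
Let \(\sigma\) be the sum of the spectral measures on \([-\pi,\pi)\) of the coordinates of \(g\). Its mass is \(\|g\|_2^2\).
At frequency \(t\neq0\), with \(s=2^j|t|\), the multiplier of \(A_j\) has modulus at most \(\min\{1,\pi/s\}\). That of \(T^{2^{j-l}}-1\) has modulus at most \(\min\{2,2^{-l}s\}\), and it vanishes at \(t=0\). Therefore
\[
\E D_{j,l}^2\leq2^{-l}\int_{t\neq0}\min\Bigl\{2^j|t|,\ \pi,\ \frac{2^{l+1}\pi}{2^j|t|}\Bigr\}^2d\sigma(t).
\]
For fixed \(t\), at most \(l+2\) values of \(j\) satisfy \(1\leq2^j|t|\leq2^{l+1}\), and the other values of \(j\) contribute two geometric series with absolutely bounded sums.
Thus \(\sum_{j\geq l}\E D_{j,l}^2=O(l2^{-l})\|g\|_2^2\).
Since \(\sum_l(l2^{-l})^{1/2}<\infty\), Minkowski's inequality gives (\ref{square}).

Fix \(N\), and let \(E_N\) be the event of the lemma with the added requirement \(j_\nu\leq N\).
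Put \(\rho_\nu:=N\). For \(k=\nu,\ldots,1\), let \(\rho_{k-1}\) be the largest \(j\) with \(0\leq j<\rho_k\) and
\begin{equation}\label{active}
\max_{j\leq i\leq\rho_k}\bigl(\|M_i-M_{\rho_k}\|+D_i\bigr)\geq\delta_k/2 ,
\end{equation}
and let \(\rho_{k-1}:=0\) if there is none.
These are stopping times for the filtration \(\F_N\subseteq\cdots\subseteq\F_0\).
By optional sampling and orthogonality of martingale increments,
\begin{equation}\label{orth}
\E\sum_{k=1}^\nu\|M_{\rho_{k-1}}-M_{\rho_k}\|^2\leq\E\|M_0\|^2=\|g\|_2^2 .
\end{equation}

Suppose that \(E_N\) occurs, with witnesses \(j_0<\cdots<j_\nu\), and that \(\rho_k\geq j_k\).
One of \(A_{j_{k-1}}(\xi)\) and \(A_{j_k}(\xi)\) is at distance at least \(\delta_k/2\) from \(M_{\rho_k}\), so \(j=j_{k-1}\) satisfies (\ref{active}).
By downward induction, for every \(k\) we have \(j_{k-1}\leq\rho_{k-1}<\rho_k\), and \(j=\rho_{k-1}\) satisfies (\ref{active}).
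By maximality of \(\rho_{k-1}\), no \(i\) strictly between \(\rho_{k-1}\) and \(\rho_k\) reaches \(\delta_k/2\) in (\ref{active}). Hence
\[
\delta_k/2\leq\|M_{\rho_{k-1}}-M_{\rho_k}\|+D_{\rho_{k-1}}+D_{\rho_k}.
\]
Squaring and summing, we find that on \(E_N\)
\[
\sum_k\delta_k^2\leq12\sum_k\|M_{\rho_{k-1}}-M_{\rho_k}\|^2+24\sum_jD_j^2 .
\]
Apply Markov's inequality with (\ref{square}) and (\ref{orth}), and let \(N\to\infty\).
\end{proof}

\section{Proof of Theorem~\ref{th-3}}
For the upper bound, let \(L\) be the largest length in \(W\), and use (\ref{refute}) with all \(\delta_i\) equal to \(2^{-n}\).
By (\ref{few}), \(j_\nu\) exists for \(\nu=n^24^n\) with probability at most \(C_0L/n^2\).
So almost surely, for all large \(n\), the last \(i\) for which \(j_i\) exists is less than \(n^24^n\).
From \(n\), \(i\) and the oracle \(\omega\) one computes \(A_{j_i}\). By (\ref{last}), a bounded number of further bits then determines \((\lfloor2^nP(x)\rfloor)_{x\in W}\).
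Thus \(K_n(P_W\mid\omega)\leq2n+O(\log n)\).
If \(d(W)=1\), then \(P_W\) is a rational affine function of one of its coordinates, and \(n+O(\log n)\) bits suffice.

For the lower bound, let \(W'\) be free with \(d'=|W'|\leq2\), and let \(s\in(0,d')\) be rational. Consider the following rule.
Suppose that the universal prefix machine with oracle \(\omega\) halts on a program \(p\) with output \((n,z)\in\Nb\times\Zb^{W'}\), and that \(|p|\leq sn\).
Then issue
\[
\bigl(2^{-n}(z+[0,1)^{W'}),\ 2^{-n}\bigr)
\]
at the first time \(l\geq|p|\) such that the computation takes at most \(l\) steps and reads only \(\omega_1^l\).
We have \(\psi_{d'}(2^{-n})\leq C_s2^{-sn}\leq C_s2^{-|p|}\) for a constant \(C_s\), so the rule is bounded by Kraft's inequality.

Add these countably many rules to those used for Theorem~\ref{th-1}, and take \(P\) from Lemma~\ref{lem-main}.
Then almost surely \(K_n(P_{W'}\mid\omega)>sn\) for all large \(n\).
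Every word set \(W\) has a free subset \(W'\) with \(\min\{d(W),2\}\) elements, and \(K_n(P_W\mid\omega)\geq K_n(P_{W'}\mid\omega)-O(1)\).
Letting \(s\) tend to \(d'\) completes the proof. \qed

\end{document}
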